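\documentclass[tightenlines,rmp,11pt]{revtex4}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\pf}{\noindent\textit{Proof.} }
\newcommand{\fin}{\hfill$\square$\medskip}

\begin{document}

\title{Hebbian Networks: Recall of Strongly Correlated Patterns by Oscillating Connections and Silent Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study rigorously the Hebbian network of Marro, Torres and Cortes, in which (\textit{a}) the connections are multiplied by a factor that depends on the current degree of order, and (\textit{b}) a fraction $\rho$ of the $N$ nodes is active at each step. We work in an open region of parameters with low temperature, very strong depression and small $\rho$. A noisy cue is presented for a random time under sequential updating, starting from any state whose overlaps are not all very small, and is then removed. We prove that, with high probability, the signs of the local fields keep alternating between the cued pattern and its negative. (\textit{i}) For a fixed number of patterns, however correlated, this recall is free of errors and lasts a time exponential in $N$, provided each combination of bits that occurs does so at a fixed positive fraction of the nodes. (\textit{ii}) For a class of random ensembles which includes hierarchical patterns of any depth, $N^{1/2-o(1)}$ patterns are recalled with a vanishing fraction of errors, and $N^{1/3-o(1)}$ with none. (\textit{iii}) The oscillation works because it solves a logistic regression problem. In contrast, (\textit{iv}) for a single family of more than a bounded number of correlated patterns, no stable fixed point of the mean--field dynamics recalls any of them, whatever the parameters. Recall here is read from the fields and the active nodes; the overlaps stay small.
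\end{abstract}

\maketitle

\section{Introduction and motivation}

Hebb's rule makes a network of binary nodes an associative memory when the stored patterns are nearly orthogonal \cite{hop}. Patterns of interest, however, usually come in families, and then the rule fails. Amit, Gutfreund and Sompolinsky showed that only a bounded number of patterns with a common bias can be retrieved, however large the network \cite{ags}. The activity is drawn to the prototype of the family, and the individual members are lost.

The usual remedies change the connections. One may subtract the bias \cite{ags}, build a known hierarchy into the weights \cite{pv}, or invert the correlation matrix of the patterns \cite{pgd,ks}. Capacity results for Hopfield dynamics with correlated patterns are given in Refs.~\cite{lowe,sto}, and a dynamical mean--field theory for families of bounded size in Ref.~\cite{ck}. Another line keeps the connections and changes the nodes. Non--monotonic nodes improve recall considerably \cite{mor,yma,km}, and so does a layer of gates \cite{goto}. Here we keep both Hebb's rule and the usual monotonic nodes, and use two features that Marro, Torres and Cortes brought together in Ref.~\cite{mtc}:

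\noindent(\textit{a}) \textit{Time--dependent connections.} All weights are multiplied by one common factor, which decreases as the activity becomes more ordered and may change sign.

\noindent(\textit{b}) \textit{Silent nodes.} A random fraction $\rho$ of the nodes is updated simultaneously, and the others keep their state.

Those authors found that (\textit{a}) and (\textit{b}) together destabilize the fixed points once $\rho$ exceeds a threshold; see also Ref.~\cite{ftm}. They asked whether the resulting dynamics has a constructive role. On the basis of simulations they suggested that it could serve to discriminate among correlated patterns \cite{mtc,algo}, and that the two features might be needed jointly.

We prove that the instability has such a role. In a suitable region of parameters the common factor changes sign at every step, and this oscillation sustains the recall of individual patterns, however strongly correlated. The network needs no knowledge of the prototypes or of the correlation matrix. We also prove that, for a large family of patterns, the mean--field dynamics has no stable recall with (\textit{a}) alone or with (\textit{b}) alone. We know of no earlier theorem giving lasting recall of such patterns with unmodified Hebbian weights and monotonic nodes.

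\section{Definition of the network and of the patterns}

There are $N$ nodes $s_i=\pm1$ and $M$ patterns. The \textit{row} $\xi_i=(\xi_i^1,\dots,\xi_i^M)\in\{\pm1\}^M$ lists the bits stored at node $i$. Let $\alpha=M/N$, and let $\pi=N^{-1}\sum_i\xi_is_i\in\mathbb R^M$ be the vector of overlaps. We take the effective fields of Ref.~\cite{mtc} as the definition of the model:
\begin{equation}
h_i=\Big[1-\frac{1-\Phi}{1+\alpha}\,|\pi|^2\Big]\,\frac1N\sum_{j\ne i}(\xi_i\cdot\xi_j)\,s_j .
\end{equation}
At each step $n$ nodes are chosen uniformly at random. Each of them independently takes the value $\pm1$ with probability $\frac12[1\pm\tanh(\beta h_i+I_i)]$, where $I_i$ is an external stimulus. The Hopfield network is the case $\Phi=1$.

We consider two kinds of patterns, each described by a law $P$ on $\{\pm1\}^M$ and a constant $\kappa\in(0,1)$. We write $\E$ for averages under $P$, $|z|$ for the Euclidean norm, and $\|z\|^2=\E(\xi\cdot z)^2$.

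\medskip\noindent\textbf{(A)} \textit{Arbitrary patterns, few in number.} The patterns are deterministic, $M\le1/\kappa$, and every row that occurs does so at no fewer than $\kappa N$ nodes. $P$ is the empirical law of the rows. Linear independence is not required.

\medskip\noindent\textbf{(B)} \textit{Random patterns, many in number.} The rows are independent with law $P$, and for all $\mu$, $z$ and $t>0$:

(B1) given the other bits, $\xi^\mu$ takes each value with probability at least $\kappa$;

(B2) $P(|\xi\cdot z|>t\|z\|)\le2e^{-\kappa t^2}$;

(B3) $\|z\|^2\ge\kappa|z|^2$.

\medskip
Case (B) allows the correlation matrix $\Gamma=\E\,\xi\xi^T$ to have eigenvalues of order $M$. It contains the \textit{hierarchical} ensembles. To define them, take any finite tree with $M$ leaves. Give the root a random sign, and let every other vertex $g$ copy its parent with probability $(1+a_g)/2$, where $|a_g|\le a<1$. The signs at the leaves form a row. Conditioning on the inner vertices gives (B1) and (B3). Moreover, $\xi\cdot z$ is a linear combination of the root sign and the martingale differences $\xi^g-a_g\xi^{\mathrm{parent}(g)}$. These are bounded by $2$ and have variance at least $1-a^2$, so Azuma's inequality gives (B2). Thus $\kappa=(1-a)/8$ works for every tree.

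The region of parameters is described by a large number $L$:
\begin{equation}
\theta=e^{-2L},\qquad \Phi=1-\frac{1+\alpha}{\theta^{2}},\qquad \theta^4\le\rho M\le\theta^3,\qquad L^3\le\beta\rho\le L^6. \label{win}
\end{equation}
The common factor is then $1-|\pi|^2/\theta^2$.

A \textit{cue} $\tilde\xi^\mu$ is pattern $\mu$ with each bit flipped independently with probability $f<1/2$. The experiment has two stages.

\begin{enumerate}
\item \textit{Reading.} Start from any configuration with $|\pi|\ge3\theta/4$, for instance any stored pattern. Apply $I_i=2L\tilde\xi_i^\mu$ with $n=1$, for a number of steps drawn uniformly from $\{0,\dots,N^3-1\}$.
\item \textit{Holding.} Set $I=0$ and $n=\rho N$, and reset the clock to $t=0$. From now on the network is autonomous.
\end{enumerate}

Given a sign $\varsigma$, node $i$ is \textit{correct} at time $t$ of the second stage if
\[
\varsigma\,(-1)^t\,\xi_i^\mu\,\beta h_i(t)\ge L/2 .
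\]
If such a node is active, it takes the value $\varsigma(-1)^t\xi_i^\mu$ with probability at least $1-e^{-L}$.

\section{Description of main results}

Introduce the variables
\[
u=\pi/\theta,\qquad B=\beta\theta,\qquad x=B(|u|^2-1),\qquad v=xu .
\]
Then $\beta h_i=-\xi_i\cdot v+x\alpha s_i/\theta$, and the common factor is negative when $x>0$. For the cued pattern write $\sigma=\xi^\mu$, and put
\begin{equation}
\F(v)=\mathcal L(v)+2\theta|v|,\qquad \mathcal L(v)=\E\,\phi(\sigma\,\xi\cdot v),\qquad \phi(t)=\log(1+e^{-2t}).
\end{equation}
This convex function is the penalized logistic loss for predicting $\sigma$ from $\xi$.

\begin{theorem}
For $\kappa\in(0,1)$ and $f\in[0,1/2)$ there is a constant $C_0$ with the following property. Assume (A) or (B), the conditions (\ref{win}), and
\[
L\ge C_0\sqrt{\log 2M},\qquad N\ge M^2\theta^{-10}.
\]
With probability at least $1-2/N$, the patterns and cues are such that, for every $\mu$ and every allowed initial configuration, the following holds for some sign $\varsigma$ with probability at least $1-e^{-L}$.

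(i) At all times $t\le\exp(\theta^9N/M^2)$, every node is correct in case (A), and all but a fraction $2\theta^2$ of the nodes are correct in case (B).

(ii) In case (B), if also $L\ge C_0\sqrt{\log N}$ and $N\ge M^3\theta^{-10}$, every node is correct for $M\theta^{-6}\le t\le\exp(\theta^9N/M^3)$.

(iii) For $M\theta^{-6}\le t\le\exp(\theta^9N/M^2)$ and $x(t)>0$, one of the vectors $\pm v(t)$ minimizes $\F$ to within $\theta^{5/4}$.
\end{theorem}

In case (A) one may fix $L$ and let $N\to\infty$, so that the memory lasts $e^{cN}$ steps. In case (B), the choice $L=C_0\sqrt{\log 2N}$ allows $M=N^{1/2}e^{-O(\sqrt{\log N})}$ in (i) and $M=N^{1/3}e^{-O(\sqrt{\log N})}$ in (ii). The accuracy $\theta^{5/4}$ in (iii) should be compared with $\min\F$, which is of order $\theta L$.

The mechanism is as follows. Let $G(v)=\E\,\xi\tanh(\xi\cdot v)$. When the common factor is positive it is large, so the active nodes copy the signs of their fields, which are those of the pattern. This moves $u$ along $\E\,\sigma\xi$. In a Hopfield network, such moves accumulate and lead to the prototype. Here the move takes $|u|$ above $1$, the factor becomes negative but moderate, and the next step moves $u$ along $-G(v)$. The two moves nearly cancel, leaving
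\[
\E\,\sigma\xi-G(v)=\E\,\sigma\xi\,[1-\tanh(\sigma\xi\cdot v)]=-\nabla\mathcal L(v).
\]
What survives comes mainly from the nodes with the weakest fields, and it strengthens those fields. Since $v=\nabla U(u)$ with $U(u)=\frac B4(|u|^2-1)^2$, a pair of steps is one step of mirror descent \cite{ny} on $\F$. Averaged over the pair, a node responds non--monotonically to its input, as Morita's nodes do by design \cite{mor}.

The second result shows that the oscillation cannot be dispensed with. Take a single family, i.e., a tree with one inner vertex and all $a_g=a\in(0,1)$. For fixed $M$ and $N\to\infty$ the overlaps obey \cite{mtc}
\begin{equation}
\pi\mapsto(1-\rho)\pi+\rho\,G(b\pi),\qquad b=\beta[1-(1-\Phi)|\pi|^2], \label{mf}
\end{equation}
and sequential updating gives the flow $\dot\pi=G(b\pi)-\pi$.

\begin{theorem}
For every $a\in(0,1)$ there is $M_0$ such that the following holds for a single family of $M\ge M_0$ patterns and all $\beta\in(0,\infty)$, $\Phi\in\mathbb R$ and $\rho\in(0,1]$. Let $\pi$ be a fixed point at which $\sgn(\xi\cdot\pi)$ agrees with some pattern, or with its negative, with probability at least $1-\min(a,1-a)/8$. Then $\pi$ is linearly unstable, both for (\ref{mf}) and for the flow. Moreover, every orbit of the flow approaches the set of fixed points, and so does every orbit of (\ref{mf}) when $\Phi=1$.
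\end{theorem}

The flow represents feature (\textit{a}) without (\textit{b}), and $\Phi=1$ represents (\textit{b}) without (\textit{a}). The same single family satisfies (B), so Theorem 1 applies to it when both features are present.

\section{Derivation of the results}

\subsection{Conventions and reduction to the overlaps}

In the proof of Theorem 1, the positive constants $c$, $C$ and those implicit in $O(\cdot)$ depend only on $\kappa$ and $f$. We choose $C_0$ last. Thus $L$ is large, $\log M\le L^2$, and $2e^{-cL^2}\le\theta^2/M$ for each $c$ that occurs. Put
\[
\delta=\rho/\theta\in[\theta^3/M,\ \theta^2/M],\qquad K=2B\delta=2\beta\rho\in[2L^3,\,2L^6].
\]
Let $k=2$ for parts (i) and (iii) and $k=3$ for part (ii), and put $\epsilon=\theta^2M^{1-k/2}$.

The vectors $u$ and $v$ lie in the span $\V$ of the support of $P$. In case (A) there are finitely many possible supports, and $|\xi\cdot z|\le\kappa^{-1/2}\|z\|$ on the support. Hence (B2) and (B3) hold on $\V$ in that case too, with a smaller constant. In both cases, then, for $z\in\V$,
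\begin{equation}
c|z|\le\|z\|\le\sqrt M\,|z|,\qquad \E(\xi\cdot z)^4\le C\|z\|^4,\qquad P(|\xi\cdot z|\ge\|z\|/2)\ge c, \label{mom}
\end{equation}
the last by the Paley--Zygmund inequality.

Let $e$ be the orthogonal projection onto $\V$ of the $\mu$th coordinate vector, so that $\xi\cdot e=\sigma$ on the support. Put $\ell=1/|e|$ and $\hat e=\ell e$. Then $1\le\ell\le C$, and $\ell=1$ in case (B). Finally, expanding $U=x^2/4B$ gives, for any two points,
\begin{equation}
U(u')-U(u)-v\cdot(u'-u)=\frac x2|u'-u|^2+\frac{(x'-x)^2}{4B}. \label{breg}
\end{equation}

\begin{lemma}
With probability at least $1-1/N$, for all $\mu$, $v$, $t$ and $\lambda\in\{0,2L\}$,
\[
\Big|\frac1N\sum_i\xi_i\tanh(\xi_i\cdot v-\lambda\tilde\xi_i^\mu)-\E\,\xi\tanh(\xi\cdot v-\lambda\tilde\xi^\mu)\Big|\le\epsilon,
\]
and the frequency of $\{\xi^\mu\,\xi\cdot v<t\}$ among the rows is within $\epsilon$ of its probability.
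\end{lemma}

\pf For fixed $\mu$, $\nu$ and sign, the sets $\{\xi^\nu=\pm1,\ \xi\cdot v-\lambda\tilde\xi^\mu>t\}$ form a class of VC dimension at most $M+2$. The largest deviation of a frequency from its mean over such a class has expectation at most $C\sqrt{M/N}$. It exceeds its expectation by $\eta$ with probability at most $e^{-2N\eta^2}$ \cite{blm}. The proofs of both facts use only the independence of the rows.

We have $\sqrt{M/N}\le\theta^3\epsilon/\sqrt M$ and $N\epsilon^2/M\ge N^{1/3}/\theta$. Hence all the deviations, for all $\mu$ and $\nu$, are at most $\epsilon/(8\sqrt M)$ with probability at least $1-1/N$. Now use $\tanh y=-1+\int1\{y>t\}\sech^2t\,dt$ in each coordinate. \fin

We assume this event from now on. In the holding stage, $(u'-u)/\delta$ is the average of $\xi_i(s_i'-s_i)$ over the active nodes. Its conditional mean is $N^{-1}\sum_i\xi_i\tanh\beta h_i-\theta u$. Apply Hoeffding's inequality \cite{hoe} to the choice of nodes and to their updates. A given coordinate deviates from its mean by more than $\epsilon/\sqrt M$ with probability at most $4\exp(-c\theta^8N/M^k)$. Except with probability $\theta$, therefore, no such deviation occurs up to time $\exp(\theta^9N/M^k)$. We assume this as well.

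As long as $|x|\le K^2$, the term $x\alpha s_i/\theta$ in the fields changes the mean by at most $\epsilon$. Then
\begin{equation}
u'=u-\delta\,[\theta u+G(v)+\omega],\qquad|\omega|\le3\epsilon. \label{step}
\end{equation}
In particular $|\xi\cdot(u'-u)|\le2\delta M\le2\theta^2$ for every $\xi$. Since $x'-x=2Bu\cdot(u'-u)+B|u'-u|^2$, we also have
\begin{equation}
x'=x-K\,[\theta+u\cdot G(v)+O(\theta^2)]. \label{gain}
\end{equation}
The holding stage is analyzed below for arbitrary errors $\omega$ of this size.

\subsection{Reading the cue}

\begin{lemma}
Except with probability $C\theta$, at the end of the reading stage $\big|\ell|x|-2L\big|\le C$, and $\|u-\hat e\|\le\theta^{1/3}$ or $\|u+\hat e\|\le\theta^{1/3}$.
\end{lemma}

\pf Let $\chi(t)=(1-f)\tanh(t-2L)+f\tanh(t+2L)$. This increasing function vanishes at a point $c_0\in[2L-C,2L]$, and $\chi'\ge c$ on $[c_0-1,c_0+1]$. Hence $r\chi(c_0+r)\ge c\min(r^2,|r|)$ for all $r$. Put $y=v-c_0e$ and $r=\sigma\xi\cdot y$. By (\ref{mom}),
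\[
y\cdot\E\,\xi\tanh(\xi\cdot v-2L\tilde\xi^\mu)=\E\,r\chi(c_0+r)\ge c\min(\|y\|^2,\|y\|).
\]

With $\delta_0=1/(N\theta)$, one sequential step $\Delta=u'-u$ satisfies $|\Delta|\le2\delta_0\sqrt M$. Its conditional mean is $-\delta_0(\theta u+\hat G)$, where
\[
\hat G=\frac1N\sum_i\xi_i\tanh(t_i-x\alpha s_i/\theta),\qquad t_i=\xi_i\cdot v-I_i .
\]
Suppose $|u|\ge1/2$, so that $|x|\le2|y|+4L$. We have $|\xi_i\cdot y|\le|t_i|+4L$, and $|t|\,|\tanh(t+g)-\tanh t|\le C|g|$ for all real $t,g$. The shift $x\alpha s_i/\theta$ thus changes $y\cdot\hat G$ by at most $CL|x|\alpha/\theta$. With Lemma 1,
\begin{equation}
y\cdot\hat G\ge c\min(\|y\|^2,\|y\|)-C\theta^2(1+|y|). \label{coer}
\end{equation}

We first show that $|u|$ stays above $1/2$. In the shell $1/2\le|u|\le3/4$ we have $-B\le x<0$ and $|y|\ge B/5$. Since $|e\cdot\hat G|\le1$, (\ref{coer}) gives $v\cdot\hat G\ge cB$, and so $u\cdot\hat G\le-c$. In the shell, therefore, $|u|^2$ has drift at least $c\delta_0$ and increments at most $C\delta_0\sqrt M$. Apply Azuma's inequality with a union bound over the times of entry and exit. The shell is crossed inwards before time $N^3$ with probability at most $N^6e^{-cN\theta/M}\le\theta$.

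Next let $W(u)=U(u)-c_0e\cdot u$, whose gradient is $y$, and suppose again that $|u|\ge1/2$. The right side of (\ref{breg}) is at most
\[
3B|u|^2|\Delta|^2\le12\,\delta_0^2M(B+|x|)\le C\delta_0\theta^2(1+|y|),
\]
because $B\le L^6M\theta^{-3}$ and $N\ge M^2\theta^{-10}$. Also $-\theta\,y\cdot u\le2\theta|y|$. This is clear if $|u|\le2$, and otherwise $y\cdot u\ge3B|u|^2-2L|u|\ge0$. By (\ref{coer}), the conditional mean of $W(u')-W(u)$ is at most
\[
\delta_0\big[-c\min(\|y\|^2,\|y\|)+C\theta\|y\|+C\theta^2\big]\le\delta_0\big[C\theta^2-c\,\theta\,1\{\|y\|>\theta^{1/2}\}\big].
\]
As $|u|^2\le M/\theta^2$, the range of $W$ has length at most $M^3\theta^{-8}$. Sum the last bound over $N^3$ steps, stopping if $|u|$ falls below $1/2$. The expected fraction of times with $\|y\|>\theta^{1/2}$ or $|u|<1/2$ is at most $C\theta+CM^3\theta^{-8}N^{-2}\le C\theta$.

The final time is uniform, so except with probability $C\theta$ it has $\|v-c_0e\|\le\theta^{1/2}$ and $|u|\ge1/2$. Then $|x|\le5L$, whence $|u|=1+O(\theta^2)$ and $\ell|x|=c_0+O(\theta^{1/2})$. Finally $\sgn(x)\,u=v/|x|$ is within $C\theta^{1/2}$ of $\hat e$ in the norm $\|\cdot\|$. \fin

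Without stimulus the dynamics is symmetric under $s\to-s$. We may therefore assume that the holding stage starts with $\|u-\hat e\|\le\theta^{1/3}$. The sign of $x$ is arbitrary.

\subsection{Onset of the oscillation}

Call $u$ \textit{good} if
\begin{equation}
|x|\,\sigma\xi\cdot u\ge3L/4 \label{good}
\end{equation}
for all rows in case (A), and outside a set of $P$--probability $\theta^2/M$ in case (B). By Lemma 1, part (i) of Theorem 1 follows if at all times $u$ is good, $|x|\le K^2$, and the sign of $x$ alternates.

\begin{lemma}
There is a constant $A$ such that within $C/\theta$ steps the network reaches a state with $x>0$ and $\F(v)\le2\theta(L+A-1)$. Until then $u$ is good, $|x|\le K^2$, and the sign of $x$ alternates.
\end{lemma}

\pf For $C/\theta$ steps obeying (\ref{step}) we have $\|u-\hat e\|\le\theta^{1/3}+C\theta$. By (B2), $|\xi\cdot u-\ell\sigma|\le1/(2L)$ outside a set of probability $\theta^2/M$, which is empty in case (A).

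Put $X=\ell x$, and let $A_0\ge2$ be a constant. If $|X|\ge L+A_0$, then $|x|\sigma\xi\cdot u\ge L+A_0-1$ outside that set, and $u$ is good. Using $1-\tanh t\le2e^{-2t}$,
\[
|u\cdot G(v)-\sgn(x)\,u\cdot\E\,\sigma\xi|\le4\ell\,e^{2-2A_0}\theta+4\theta^2 .
\]
Choose $A_0$ so that this is at most $\theta/4$. Then (\ref{gain}) becomes
\[
x'=x-K\,[\theta+\sgn(x)\,u\cdot\E\,\sigma\xi+\vartheta],\qquad|\vartheta|\le\theta/3 .
\]
The quantity $u\cdot\E\,\sigma\xi$ equals $\ell+O(\theta^{1/3})$ and changes by at most $2\theta^2$ per step. One step therefore gives
\[
X'=X-\sgn(X)K\ell^2+O(K\theta^{1/3}),
\]
and two steps with opposite signs give $X''-X\in[-3K\ell\theta,\,-K\ell\theta]$.

Initially $|X|=2L+O(1)$, which is much smaller than $K$. So the signs alternate, and both the positive and the negative values of $X$ decrease. The negative values stay in $[-K\ell^2,\,-L-A_0]$. After at most $C/\theta$ steps a positive value falls below $L+A_0$ for the first time, and it is then at least $L+A_0-1$.

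At that moment $\sigma\xi\cdot v\ge L$ outside the exceptional set, on which $\phi\le CL\sqrt M$. Hence $\mathcal L(v)\le2\theta$. Also $|v|\le L+A_0+1$. Take $A=A_0+3$. \fin

\subsection{Holding the pattern}

Let $\Omega=\{v\in\V:\F(v)\le2\theta(L+A)\}$. This is a convex set.

\begin{lemma}
If $v\in\Omega$, then $cL\le|v|\le L+A$ and $\|v\|\le CL$. Moreover, $\sigma\xi\cdot v\ge3L/4$ for all rows in case (A), and outside a set of probability $2e^{-cL^2}$ in case (B). In case (B) also $\|v-Le\|\le C$.
\end{lemma}

\pf The upper bound on $|v|$ is immediate. In case (A) every row has
\[
\kappa\,\phi(\sigma\xi\cdot v)\le2\theta(L+A)<\kappa\,\phi(3L/4),
\]
and the claims follow because $M\le1/\kappa$.

In case (B), write $\sigma\xi\cdot v=v_\mu+\sigma r$ with $r=\sum_{\nu\ne\mu}v_\nu\xi^\nu$, and put $d=L+A-v_\mu\ge0$. By (B1) and Jensen's inequality,
\[
\kappa\,\phi(v_\mu-\E|r|)\le\mathcal L(v)\le2\theta(L+A-|v|)\le2\theta d .
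\]
Since $\mathcal L(v)$ is small, the argument of $\phi$ is positive, and there $\phi(t)\ge e^{-2t}/2$. This gives $e^{2d+2\E|r|}\le Cd$. Hence $d\le C$ and $\E|r|\le C$. By (\ref{mom}), $\E r^2\le C$, and (B2) gives $P(|r|>L/5)\le2e^{-cL^2}$. \fin

\noindent\textit{One period.} Let $x>0$ and $v\in\Omega$. By Lemma 4, $u$ is good, $cL\le x\le L+A$ and $\|u\|\le C$. Where (\ref{good}) holds we have $\sigma\xi\cdot u\ge0.7$. Thus $1/2\le u\cdot G(v)\le C$, and (\ref{gain}) gives $-CK\le x'\le-K/4$.

On the same rows $\sigma\xi\cdot u'\ge0.6$. So $u'$ is good, and
\[
|G(v')+\E\,\sigma\xi|\le2\sqrt M\,(e^{-K/4}+\theta^2/M)\le3\epsilon .
\]
Now add the two steps (\ref{step}). We have $\nabla\mathcal L(v)=G(v)-\E\,\sigma\xi$, and $\theta(u+u')$ differs from $2\theta v/|v|$ by at most $4\theta\delta\sqrt M\le\epsilon$. Therefore
\begin{equation}
\Delta:=u''-u=-\delta\,[\nabla\F(v)+\omega],\qquad|\omega|\le10\epsilon. \label{md}
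\end{equation}

Suppose that $|z\cdot\nabla\F(v)|\le\gamma\|z\|$ for all $z\in\V$, with some $\gamma\le1$. Then $|\Delta|\le C\delta\sqrt M(\gamma+\epsilon)$. From $x''-x=2Bu\cdot\Delta+B|\Delta|^2$ we obtain
\begin{equation}
|x''-x|\le CK(\gamma+\epsilon),\qquad R:=\frac x2|\Delta|^2+\frac{(x''-x)^2}{4B}\le CK\delta(\gamma+\epsilon)^2. \label{rem}
\end{equation}
Where (\ref{good}) holds, $|\phi'|\le2\theta^{3/4}$; elsewhere $|\phi'|\le2$. By the Cauchy--Schwarz inequality we may take $\gamma=C\theta^{3/4}$. It follows that $|x''-x|\le\theta^{2/3}$, so $x''>0$, and that $\|v''-v\|\le C\theta^{2/3}$. Taylor's formula with $\phi''\le1$ gives
\begin{equation}
\F(v'')\le\F(v)+C\theta^{4/3}. \label{one}
\end{equation}

Take any $v^\circ\in\Omega$. It can be written $v^\circ=x^\circ u^\circ$ with $x^\circ=B(|u^\circ|^2-1)>0$. Put
\[
D(u)=U(u)-U(u^\circ)-v^\circ\cdot(u-u^\circ).
\]
By (\ref{breg}), $D\ge0$ everywhere, $D(u)\le CL$ at the present point, and
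\begin{equation}
D(u'')-D(u)=(v-v^\circ)\cdot\Delta+R. \label{ident}
\end{equation}
The convexity of $\F$, together with (\ref{md}) and (\ref{rem}), yields
\begin{equation}
D(u'')-D(u)\le-\delta\,[\F(v)-\F(v^\circ)]+\delta\zeta,\qquad\zeta=\theta^{4/3}. \label{key}
\end{equation}

\noindent\textit{All periods.} Inequality (\ref{key}) controls time averages of $\F$, whereas we need a bound at every time. We use the averaging argument of Shamir and Zhang \cite{sz}.

Number the periods $j=0,1,\dots$ from the state reached in Lemma 3, and write $\F_j=\F(v_j)$. Assume inductively that $x_j>0$ and $v_j\in\Omega$ for all $j\le J$. For $m\le J$ let $S_m$ be the average of $\F_{J-m},\dots,\F_J$. Summing (\ref{key}) with $v^\circ=v_{J-m}$ gives
\[
S_m\le\F_{J-m}+\zeta .
\]
Hence $mS_{m-1}=(m+1)S_m-\F_{J-m}\le mS_m+\zeta$, and so
\[
\F_J=S_0\le S_m+\zeta\,[1+\log(m+1)] .
\]

Let $J_1=\lceil1/(\delta\theta^2)\rceil$, for which $\log(J_1+1)\le CL^2$. If $J<J_1$, take $m=J$ to get $\F_J\le\F_0+CL^2\zeta$. If $J\ge J_1$, take $m=J_1$, and bound $S_m$ by summing (\ref{key}) with $v^\circ=v^*$, a minimizer of $\F$ in $\V$. This gives
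\begin{equation}
\F_J\le\min\F+CL\theta^2+CL^2\zeta\le\min\F+\theta^{5/4}. \label{opt}
\end{equation}
In both cases $\F_J\le\F_0+\theta/2$. By (\ref{one}) and Lemma 3, $v_{J+1}\in\Omega$, and we have seen that $x_{J+1}>0$. This closes the induction.

Thus $u$ is always good and the sign of $x$ always alternates, which proves (i). Since $C/\theta+2J_1\le M\theta^{-6}$, (\ref{opt}) proves (iii). The events excluded along the way have total probability at most $C\theta\le e^{-L}$.

\subsection{Removing the last errors}

Assume the hypotheses of (ii), so that $\epsilon=\theta^2/\sqrt M$. On $\Omega$,
\begin{equation}
c\,\theta\|z\|^2\le z^T\nabla^2\F\,z\le C\theta^{3/4}\|z\|^2. \label{hess}
\end{equation}
For the upper bound, use $\phi''\le4\theta^{3/4}$ where $\sigma\xi\cdot v\ge3L/4$, and $(\xi\cdot z)^2\le M|z|^2$ on the exceptional set of Lemma 4. For the lower bound, note that $\|v-Le\|\le C$. By Chebyshev's inequality, $\phi''(\sigma\xi\cdot v)\ge c\theta$ outside a set whose probability can be made smaller than any given constant. By the fourth moment bound in (\ref{mom}), that set carries at most half of $\E(\xi\cdot z)^2$.

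Take $v^\circ=v^*$ and put $d=\|v-v^*\|\le C$. By (\ref{hess}) we may use $\gamma=C\theta^{3/4}d$ in (\ref{rem}), and $(v-v^*)\cdot\nabla\F(v)\ge c\theta d^2$. So (\ref{ident}) gives
\[
D(u'')-D(u)\le\delta\big[-c\theta d^2+C\epsilon d+CK(\theta^{3/4}d+\epsilon)^2\big]\le-c\,\delta\theta d^2+C\delta\epsilon^2/\theta .
\]
Adding (\ref{breg}) to its version with the two points exchanged shows that $(v-v^*)\cdot(u-u^*)$ is at least $D(u)$ and at least $|u-u^*|^2$. Hence $D(u)\le|v-v^*|^2\le Cd^2$. It follows that
\[
D(u_j)\le CL\,e^{-c\delta\theta j}+C\epsilon^2/\theta^2\le C\theta^2/M\qquad\text{for }j\ge J_1 .
\]
Since $D(u)\ge|u-u^*|^2$, we get $|\xi_i\cdot(u_j-u^*)|\le C\theta$ at every node.

The vector $v^*$ depends on $P$ and $\mu$ but not on the sampled rows. By Lemma 4, $\xi_i^\mu\,\xi_i\cdot v^*\ge3L/4$ for all $i$ and $\mu$, except with probability $2NMe^{-cL^2}\le1/N$. Then $\xi_i^\mu\,\xi_i\cdot u\ge0.6$ at both steps of every period $j\ge J_1$, while $|x|\ge L-C$. Every node is therefore correct, and Theorem 1 is proved. \fin

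\subsection{Proof of Theorem 2}

Constants now depend only on $a$. The map (\ref{mf}) and the agreement in sign are unchanged when a row is replaced by its negative. We may thus take the $\xi^\nu$ independent with mean $a$, so that $\Gamma=(1-a^2)\mathbb I+a^2\mathbf 1\mathbf 1^T$. By symmetry, assume that the sign of $h=\xi\cdot\pi$ agrees with a pattern rather than with its negative. Put $\tau=\tanh bh$.

The fixed point equation gives $|\pi|^2=\E\,h\tau$, so $b>0$. The variable $h$ has mean $a\,\mathbf 1\cdot\pi$ and variance at most $|\pi|^2$, and it takes each sign with probability at least $c$. By Chebyshev's inequality,
\[
|\mathbf 1\cdot\pi|\le C|\pi|,\qquad \E h^2\le C|\pi|^2 .
\]
From $|\pi|^2\le\E|h|$ and $|\pi|^2\le b\,\E h^2$ we get $|\pi|\le C$ and $b\ge c$.

Next, $\mathbf 1\cdot\pi=\E(\mathbf 1\cdot\xi)\tau=aM\,\E\tau+O(\sqrt M)$, so $\E\tau=O(M^{-1/2})$. For large $M$ this implies
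\[
\E|\tau|\le\E\tau+2P(h<0)\le1-a/2,\qquad\text{hence}\qquad \E(1-\tau^2)\ge a/2 .
\]

Let $H=\E(1-\tau^2)\xi\xi^T$. The Jacobian of $\pi\mapsto G(b\pi)$ is $H[b\,\mathbb I-2\beta(1-\Phi)\pi\pi^T]$. It is similar to a symmetric rank--one perturbation of $bH$. It suffices to show that it has an eigenvalue larger than $1$. Suppose it has none. Then the second largest eigenvalue of $bH$ is at most $1$, and
\begin{equation}
b|z|^2\le z^TH^{-1}z\qquad\text{for all }z\perp\pi. \label{stab}
\end{equation}

The compression of $H$ to $\mathbf 1^\perp$ has eigenvalues at most $1$. Its trace is
\[
\E(1-\tau^2)\big[M-(\mathbf 1\cdot\xi)^2/M\big]\ge\tfrac a2(1-a^2)M-C\sqrt M .
\]
Its second largest eigenvalue is therefore at least $c$, and interlacing gives $b\le C$. Now $\E(bh)^2\le C$, and the argument for the lower bound in (\ref{hess}) gives $H\ge c\,\Gamma$.

Take $z=\mathbf 1-(\mathbf 1\cdot\pi)\pi/|\pi|^2$. Then $z\perp\pi$, $|z-\mathbf 1|\le C$ and $|z|^2\ge M-C$. Since $\mathbf 1^T\Gamma^{-1}\mathbf 1\le a^{-2}$, we also have $z^TH^{-1}z\le C$. This contradicts (\ref{stab}) for large $M$.

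For the last assertion we use the usual free energy. Write $G=\nabla\Psi$ with $\Psi(v)=\E\log\cosh(\xi\cdot v)$, which is strictly convex, and let $\Psi^*$ be its Legendre transform. After any positive time, an orbit stays in a compact subset of the range of $G$. There, put
\[
\mathcal E(\pi)=\Psi^*(\pi)-\tfrac\beta2|\pi|^2+\tfrac\beta4(1-\Phi)|\pi|^4 .
\]
Along the flow, with $p=\nabla\Psi^*(\pi)$, we have $\dot{\mathcal E}=-(b\pi-p)\cdot[G(b\pi)-G(p)]$. This is negative except at fixed points.

If $\Phi=1$, then $\mathcal E(\pi')\le\Psi^*(\pi')-\beta\pi\cdot\pi'+\frac\beta2|\pi|^2$, with equality at $\pi'=\pi$. The right side is strictly convex in $\pi'$ and is least at $\pi'=G(\beta\pi)$. Hence (\ref{mf}) strictly decreases $\mathcal E$ except at fixed points. LaSalle's principle concludes the proof in both cases. \fin

\section{Discussion}

The failure of Hebb's rule for correlated patterns is, in the setting studied here, a failure of relaxation to a fixed point. The same weights recall each pattern when a single global factor oscillates in response to the activity. This gives a precise form to two suggestions of Ref.~\cite{mtc}: that the instability can serve to tell correlated patterns apart, and that time--dependent connections and partial synchronization may be needed together.

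The discrimination is sharp. In case (B), Lemma 4 shows that the overlap vector during recall is $\pm\theta[e+O(1/L)]$. Relative to its overlap with the cued pattern, the activity is thus almost orthogonal to all the others, even to close relatives. The projection rule \cite{pgd,ks} separates correlated patterns by inverting $\Gamma$ in the connections, whereas here the activity does the corresponding work. The reading stage uses negative feedback to fit the stimulus by a combination of patterns, much as the novelty filter of Kohonen and Oja does \cite{ko}. Mirror descent has been used before to train the weights of a Hopfield model \cite{soh}; in the present network no weight is trained.

The results have several limits. The overlap $\theta$ is small, because the silent nodes hold a nearly even mixture of pattern and antipattern. The depression $|\Phi|\approx e^{4L}$ is far stronger than in the simulations of Ref.~\cite{mtc}, and we have not optimized the constants. The cue is read under sequential updating, and we do not exclude other attractors of the holding stage. Theorem 2 concerns the limit $N\to\infty$ at fixed $M$. The regime treated is the regular oscillation, and nothing is proved about the chaotic one. Finally, the exponents $1/2$ and $1/3$ are lower bounds, and we do not know whether the capacity can be made nearly proportional to $N$.

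\end{document}
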